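# The Cost of Splitting Kendall's Tau: Sharp Lower Bounds for Distributed Principal Eigenspaces

Claude

*Autonomous unpublished manuscript*

Distributed elliptical component analysis computes a spatial Kendall's tau matrix on each of $m$ machines, from $n=N/m$ observations each, and averages the leading eigenprojections. He, Liu and Wang (2022) bound its error by the full-sample bound when the scatter matrix is well conditioned. We determine how far this conclusion extends. Suppose that $K\ge3$ eigenvectors are sought, the relative eigengap is bounded below, the remaining eigenvalues sum to $O(\lambda_K)$, and $\lambda_1/\lambda_K\le\Lambda$ with $\Lambda$ large. For Gaussian data in fixed dimension and $n\ge C\sqrt{\Lambda\log\Lambda}$, the minimax squared error among all functions of the local Kendall's tau matrices is of order $N^{-1}\{1+\Lambda/(n\log^2\Lambda)\}$, and projection averaging attains it. For smaller $n$ it is at least of order $1/(m\log^3n)$. For projection averaging itself, we obtain matching dimension-free bounds when $\sqrt\Lambda\le n\le\Lambda/\log^2\Lambda$. In Gaussian factor models, splitting the sample can multiply the squared error by order $m$, or divide it by order $m/\log^2m$.

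## 1 Introduction

The spatial Kendall's tau matrix of an elliptical distribution has the same eigenvectors as the scatter matrix, in the same order (Marden, 1999). It exists without any moments. Han and Liu (2018) built elliptical component analysis (ECA) on these facts. For data held on several machines, Fan et al. (2019) proposed to average the leading eigenprojections of the local sample covariance matrices. He, Liu and Wang (2022) combined the two ideas. They assume a relative eigengap and a condition number $O(p^\alpha)$ with $\alpha<1/2$. Their Corollary 4.1 states the rate $\kappa rK^{3/2}\sqrt{\log p/N}$ for $m\lesssim\sqrt{N/\log p}/(\kappa rK)$, where $\kappa=\lambda_1/(\lambda_K-\lambda_{K+1})$ and $r$ is the effective rank. This agrees with the bound for ECA on the pooled sample.

That agreement is between two upper bounds, both of which treat the Kendall's tau matrix as an average over disjoint pairs. They cannot detect that splitting the sample discards all but about a fraction $1/m$ of the pairs. We ask when the discarded pairs matter, and whether a better aggregation rule could compensate for them.

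Earlier lower bounds for one-round PCA concern particular averages of sample covariance eigenvectors (Garber et al., 2017; Fan et al., 2019). Li et al. (2025) show that, in a Gaussian spiked model, projection averaging is inefficient for weak local signals and becomes efficient for strong ones. The loss found here is caused by making the signal *stronger*, and it applies to every aggregation rule. Magyar and Tyler (2014) show that the spatial sign covariance matrix loses first-order efficiency far from sphericity. Our loss comes from the second-order term of a U-statistic, which first-order asymptotics ignore. Cen et al. (2026) average the full spans of very small blocks and obtain upper bounds for factors of unequal strength.

This article makes three contributions. Firstly, for a Gaussian model with two dominant factors in fixed dimension, we bound the Fisher information in the entire sample Kendall's tau matrix. It can be as small as $O(\log^3n)$ although the sample carries information of order $n$. Secondly, we prove an upper bound for distributed ECA that holds for every radial law and any number of machines, once the local matrices are accurate. Over the Gaussian class described above, the two bounds identify $\Lambda/\log^2\Lambda$ as the local sample size needed for the rate $1/N$ when $n\to\infty$. Thirdly, for pervasive factor models we show that the critical exponent of the condition number is $\alpha=1$.

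Section 2 fixes notation and Section 3 describes the estimators. The main results are in Section 4. Section 5 treats factor models, Section 6 gives a well-conditioned example, and Section 7 lists what remains open. The proofs are in the supplement.

## 2 Notations and Preliminaries

We write $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $K$ and on the numbers $\delta,\nu$ of Assumption 4.1. They depend on $p$ only where we say so. For matrices with orthonormal columns, $\rho(V,V')=\|VV^\top-V'V'^\top\|_F$.

**Elliptical Distribution and Spatial Kendall's Tau Matrix**

The observations are independent copies of $X=\mu+\xi\Sigma^{1/2}U\in\mathbb R^p$. Here $U$ is uniform on the unit sphere and the radial variable $\xi>0$ is independent of $U$. The scatter matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, and $V_K$ holds its leading $K<p$ eigenvectors. Put
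$$h(y)=\frac{yy^\top}{|y|^2},\qquad \mathbf K=\mathbb E\,h(X_1-X_2),\qquad \widehat{\mathbf K}=\binom n2^{-1}\sum_{i<j\le n}h(X_i-X_j).$$
The vector $\Sigma^{-1/2}(X_1-X_2)$ is spherical. Hence $h(X_1-X_2)$ has the law of $h(y)$ with $y\sim N(0,\Sigma)$, whatever the law of $\xi$.

Let $k_1\ge\dots\ge k_p$ be the eigenvalues of $\mathbf K$. Let $D$ have the same eigenvectors as $\mathbf K$, with eigenvalues $\max(k_j,k_K)$. Define
$$\zeta=\mathbb E\big\|D^{-1/2}\{\mathbb E[h(X_1-X_2)\mid X_1]-\mathbf K\}D^{-1/2}\big\|_F^2,\qquad \omega=\mathbb E\big\|D^{-1/2}h(X_1-X_2)D^{-1/2}\big\|_F^2.$$
These measure the fluctuation due to one observation and to one pair. We have $\zeta\le\omega$, and $\omega$ does not depend on the radial law.

## 3 Distributed PCA from Local Kendall's Tau Matrices

Each of $m$ machines holds $n\ge2$ observations, and $N=mn$. Machine $l$ computes its matrix $\widehat{\mathbf K}^{(l)}$.

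> **Algorithm 1** (distributed ECA; He, Liu and Wang, 2022).
>
> **STEP 1.** Machine $l$ sends the leading $K$ eigenvectors $\widehat V_K^{(l)}$ of $\widehat{\mathbf K}^{(l)}$.
>
> **STEP 2.** The server forms $\widetilde\Sigma=m^{-1}\sum_l\widehat V_K^{(l)}\widehat V_K^{(l)\top}$.
>
> **Output.** The leading $K$ eigenvectors $\widetilde V_K$ of $\widetilde\Sigma$.

Ties are broken uniformly at random within an eigenspace. We write
$$R(m,n)=\mathbb E\,\rho^2(\widetilde V_K,V_K),$$
so that $R(1,N)$ is the risk of pooled ECA. A *Kendall rule* is any estimator, possibly randomized, that depends on the data only through $\widehat{\mathbf K}^{(1)},\dots,\widehat{\mathbf K}^{(m)}$. This class contains every mean or median of the local eigenspaces on the Grassmann manifold. It also contains every multi-round iteration on the local matrices, with unlimited communication.

For $K\ge3$, our hard instance is
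$$\Sigma_\Lambda=\operatorname{diag}\Big(\Lambda,\ \Lambda,\ I_{K-2},\ \frac{I_{p-K}}{2(p-K)}\Big).\tag{3.1}$$
Let $\Sigma_{\Lambda,\theta}$ be its rotation by the angle $\theta$ in the plane of coordinates $K$ and $K+1$.

Informally, the difficulty is as follows. Most differences $X_i-X_j$ point almost along the first two coordinates. About $M=n^2/\Lambda$ pairs are within distance one in those coordinates. In the remaining coordinates, $\sum_{i<j}h(X_i-X_j)$ has mean of order $M\log\Lambda$, while the close pairs add noise of order $\sqrt M$. This suggests that a machine is worth at most $M\log^2\Lambda$ observations. Lemma A.5 proves it.

## 4 Theoretical Properties

**Assumption 4.1.** Let $K\ge3$, $0<\delta\le1$, $\nu\ge1$ and $\Lambda\ge3$. The scatter matrix satisfies

- i) $\lambda_K\ge(1+\delta)\lambda_{K+1}$;
- ii) $\sum_{j>K}\lambda_j\le\nu\lambda_K$;
- iii) $\lambda_1\le\Lambda\lambda_K$.

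Condition i) is the gap condition of He, Liu and Wang. It gives $\kappa\asymp\lambda_1/\lambda_K$, so iii) is a bound on their $\kappa$. Condition ii) holds for pervasive factors with bounded idiosyncratic spectrum. Every $\Sigma_{\Lambda,\theta}$ satisfies the assumption. Put
$$n_*=\frac{\Lambda}{\log^2\Lambda}.$$
We begin with the upper bound. Let $V_K^*$ hold the leading $K$ eigenvectors of $\Sigma^*=\mathbb E\widetilde\Sigma$.

**Theorem 4.1.** *(a) Let $K\ge1$, let the radial law be arbitrary, and assume only i). There is $c>0$ such that, if $\zeta/n+\omega/n^2\le c$, then $\rho(V_K^*,V_K)=0$ and, for every $m\ge1$,*
$$R(m,n)\lesssim\frac1N\Big(\zeta+\frac\omega n\Big).$$
*(b) We always have $\omega\le9\kappa^2r^2$. Under Assumption 4.1, $\omega\lesssim n_*$. If in addition the data are Gaussian, then $\zeta\lesssim1$.*

In particular, condition i) alone gives $R(m,n)\lesssim\kappa^2r^2/N$ for every $m$ once $n\ge C\kappa^2r^2$. The bias vanishes by the sign-symmetry argument of Fan et al. (2019). The split enters the bound only through $\omega/n$. Our main result is that no Kendall rule can remove this term.

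**Theorem 4.2.** *Fix $p>K\ge3$. There are $c,C_0,\Lambda_0>0$, depending only on $p$, such that the following hold for all $\Lambda\ge\Lambda_0$, all $m\ge1$ and every Kendall rule $\breve V$.*

*(a) If $n\ge C_0\sqrt{\Lambda\log\Lambda}$ and the data follow $N(0,\Sigma_{\Lambda,\theta})$, then*
$$\sup_\theta\mathbb E_\theta\,\rho^2(\breve V,V_K)\ge\frac cN\Big(1+\frac{n_*}{n}\Big).$$

*(b) If $2\le n<C_0\sqrt{\Lambda\log\Lambda}$, there is $\Lambda'\in[3,\Lambda]$ such that, for data from $N(0,\Sigma_{\Lambda',\theta})$,*
$$\sup_\theta\mathbb E_\theta\,\rho^2(\breve V,V_K)\ge\frac{c}{m\log^3n}.$$

The rule may know all the eigenvalues and that the data are Gaussian. Only one angle is unknown. For Algorithm 1, the loss also holds uniformly in the dimension.

**Theorem 4.3.** *Let $p>K\ge3$ and let the data follow $N(0,\Sigma_\Lambda)$. If $\Lambda\ge\Lambda_1$ and $\sqrt\Lambda\le n\le n_*$, then for every $m\ge1$,*
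$$R(m,n)\asymp\frac{n_*}{Nn}.$$
*The number $\Lambda_1$ and the implied constants depend only on $K$.*

In this range $R(1,n)\lesssim1/\log^2\Lambda$. Thus the loss occurs even though every machine is consistent on its own and the bias is zero. Theorems 4.1 and 4.2 together give the minimax rate.

**Corollary 4.1.** *Fix $p>K\ge3$, and let $\mathcal N(\Lambda)$ be the set of Gaussian laws satisfying Assumption 4.1. For large $\Lambda$, $n\ge C_0\sqrt{\Lambda\log\Lambda}$ and all $m$,*
$$\inf_{\text{Kendall rules}}\ \sup_{\mathcal N(\Lambda)}\mathbb E\,\rho^2(\breve V,V_K)\ \asymp\ \sup_{\mathcal N(\Lambda)}R(m,n)\ \asymp\ \frac1N\Big(1+\frac{\Lambda}{n\log^2\Lambda}\Big),$$
*with constants depending on $p$. Along any sequence with $n,\Lambda\to\infty$, some Kendall rule has worst-case risk $O(1/N)$ if and only if $m=O(N\log^2\Lambda/\Lambda)$.*

Pooled ECA needs only $N\gtrsim n_*$ to reach the rate $1/N$. The distributed version needs that many observations on each machine.

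## 5 Extension to Elliptical Factor Models

The factor model $X=\mathbf Lf+u$ of He, Liu and Wang has scatter matrix $\mathbf L\mathbf L^\top+\Sigma_u$. When $\Sigma_u=I_p$, the loading space is the span of $V_K$. The matrix $2(p-K)\Sigma_\Lambda$ is of this form, with $K-2$ pervasive factors and two stronger ones. Rescaling the data does not change $\widehat{\mathbf K}$, so Section 4 applies.

Theorem 4.2(b) leaves room for the rate $1/N$ when $n$ is bounded, and the finest useful split does attain it. The next statement is a version, for unknown location, of a bound that Cen et al. (2026, Theorem 1) prove for linear spans of small blocks.

**Proposition 5.1.** *Under i) and ii), $R(m,K+1)\lesssim1/m$ for every radial law and every value of $\lambda_1/\lambda_K$.*

**Corollary 5.1.** *Let $p>K\ge3$, and consider the Gaussian factor model with covariance $2(p-K)\Sigma_\Lambda$ and $\Lambda$ large.*

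*(a) If $n=\lceil\sqrt\Lambda\,\rceil$, then $R(m,n)/R(1,N)\gtrsim\min\{m,\ n/\log^2n\}$.*

*(b) If $\Lambda=N^2$ and $N=m(K+1)$, then $R(1,N)\asymp1/\log^2N$, whereas $R(m,K+1)\lesssim1/N$.*

This locates the critical exponent of the condition number under i) and ii), for fixed $K\ge3$. Condition ii) gives $\lambda_1/\lambda_K\le\nu\lambda_1/\{(p-K)\lambda_p\}$. So if $\lambda_1/\lambda_p=O(p)$, then $\Lambda$ can be taken bounded, and Theorem 4.1 gives the rate $1/N$ for every radial law and every $m$ once $n$ exceeds a constant. For any $\alpha>1$, the choice $\Lambda=p^{\alpha-1}$ has condition number of order $p^\alpha$. Part (a) then shows an unbounded loss with $n$ growing as a power of $p$. These examples lie outside the assumption $\alpha<1/2$ of He, Liu and Wang, and do not contradict their bound.

## 6 An Example on an Ellipse

For a general radial law, Theorem 4.1 gives distributed and pooled ECA the same bound $(1+\zeta)/N$ when $n\ge C\omega$. One cannot strengthen this to equivalence of the actual risks, even for a fixed, well-conditioned scatter matrix.

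**Proposition 6.1.** *Let $p=2$, $K=1$, $\Sigma=\operatorname{diag}(2,1)$ and $\xi\equiv1$. For all large $n$ and all $m$, we have $R(m,n)\asymp1/(mn^2)$. Hence $R(m,n)\asymp m\,R(1,N)$.*

## 7 Discussion

In the setting of Corollary 4.1, the Grassmann barycenter uses the local Kendall's tau matrices optimally up to a constant. A better rate requires a different local statistic or a different split. Three questions remain. For $n<C_0\sqrt{\Lambda\log\Lambda}$, we have not matched the lower bound in general. The constants of Theorem 4.2 depend on $p$, so in growing dimension our lower bound covers only Algorithm 1. Finally, the hard instance needs $K\ge3$, and we have not determined the threshold for $K=2$.

---

# Supplementary Materials

Section A contains the auxiliary lemmas and Section B proves the stated results. By equivariance we take $\mu=0$ and $\Sigma$ diagonal. Throughout,
$$L=\log\Lambda,\qquad M=n^2/\Lambda.$$

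## A Auxiliary Lemmas

Put $\phi(t)=\prod_j(1+2t\lambda_j)^{-1/2}$. Since $|y|^{-2}=\int_0^\infty e^{-t|y|^2}dt$, the matrix $\mathbf K$ is diagonal with entries
$$k_j=\int_0^\infty\frac{\lambda_j\,\phi(t)}{1+2t\lambda_j}\,dt,\tag{A.1}$$
as in Dürre et al. (2016). For $p\ge3$ let $\tau=\int_0^\infty\phi$.

**Lemma A.1.**

*(a) We have $k_K\ge\lambda_K/(3\operatorname{Tr}\Sigma)$. Under i), $k_{K+1}\le(1-\delta_0)k_K$, where $\delta_0=\delta/(3+3\delta)$.*

*(b) For $j\ge3$, $\lambda_j\tau/3\le k_j\le\lambda_j\tau$.*

*(c) If $X\sim N(0,\Sigma)$, then $\mathbb E\,h(x-X)_{jj}\le k_j(1+x_j^2/\lambda_j)$ for every $x$.*

*Proof.* The first claim follows from $\phi(t)/(1+2t\lambda_K)\ge e^{-3t\operatorname{Tr}\Sigma}$.

Suppose that $a(t)\ge0$ and that $a(t)(1+2t\lambda)^{3/2}$ is nonincreasing. Chebyshev's association inequality, applied under the density $\lambda(1+2t\lambda)^{-3/2}$, gives
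$$\int_0^\infty\frac{a(t)}{1+2t\lambda}\,dt\ge\frac13\int_0^\infty a(t)\,dt.$$
Taking $a=\phi$ and $\lambda=\lambda_j$ with $j\ge3$ proves the lower bound in (b); the upper bound is immediate from (A.1). Taking $a=\phi/(1+2t\lambda_K)$ and $\lambda=\lambda_K$ gives
$$k_K-k_{K+1}=\int_0^\infty\frac{(\lambda_K-\lambda_{K+1})\phi(t)\,dt}{(1+2t\lambda_K)(1+2t\lambda_{K+1})}\ge\frac{\lambda_K-\lambda_{K+1}}{3\lambda_K}k_K,$$
which completes (a).

For (c), let $y\sim N(x,\Sigma)$. Then $\mathbb Ee^{-t|y|^2}\le\phi(t)$. Under the law tilted by $e^{-t|y|^2}$, the coordinate $y_j$ has mean $x_j/(1+2t\lambda_j)$ and variance $\lambda_j/(1+2t\lambda_j)$. Hence $\mathbb E\,y_j^2e^{-t|y|^2}\le\phi(t)(\lambda_j+x_j^2)/(1+2t\lambda_j)$. Integrate in $t$. ∎

The next lemma uses a relative perturbation bound, in the spirit of Jirak and Wahl (2020). Put
$$E=D^{-1/2}(\widehat{\mathbf K}-\mathbf K)D^{-1/2},\qquad b^2=\sum_{j>K}E_{Kj}^2.$$

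**Lemma A.2.** *Assume i), and let $\mathbb E\|E\|_F^2\le\eta$.*

*(a) If $\eta$ is below a positive constant, then $\rho(V_K^*,V_K)=0$ and $R(m,n)\lesssim\eta/m$.*

*(b) If $\mathbb P(b^2\ge a\eta)\ge a>0$ and $\eta$ is below a positive constant depending also on $a$, then $R(m,n)\gtrsim a^2\eta/m$.*

*Proof.* Partition all matrices after index $K$, and write $P=V_KV_K^\top$ and $\widehat P=\widehat V_K\widehat V_K^\top$. Let the last $p-K$ eigenvectors of $\widehat{\mathbf K}$ have row blocks $W_1,W_2$, and let $\Theta$ be the diagonal matrix of their eigenvalues. Then $\rho(\widehat V_K,V_K)=\sqrt2\|W_1\|_F$. The min–max principle gives $\|\Theta\|_2\le\|\widehat{\mathbf K}_{22}\|_2$.

Suppose that $\|E\|_F\le\delta_0/4$. By Lemma A.1(a), $\widehat{\mathbf K}_{11}\succeq(1-\delta_0/4)k_KI$ and $\|\Theta\|_2\le(1-3\delta_0/4)k_K$. Put
$$Q=\widehat{\mathbf K}_{11}^{-1}\widehat{\mathbf K}_{12}=k_K^{1/2}\mathbf K_{11}^{-1/2}(I+E_{11})^{-1}E_{12}.$$
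The eigenvalue equation gives $QW_2=\widehat{\mathbf K}_{11}^{-1}W_1\Theta-W_1$. Therefore
$$\tfrac12\delta_0\|W_1\|_F\le\|QW_2\|_F\le2\|W_1\|_F,\qquad b-2\|E\|_F^2\le\|Q\|_F\le2\|E\|_F,\tag{A.2}$$
where the lower bound on $\|Q\|_F$ comes from the last row of $Q$. In particular $\|\widehat P-P\|_F\lesssim\|E\|_F$. This remains true when $\|E\|_F>\delta_0/4$, because $\|\widehat P-P\|_F^2\le2K$.

(a) Changing the sign of one coordinate in all observations preserves their law. Hence $\Sigma^*=\mathbb E\widehat P$ is diagonal. For small $\eta$ we have $\|\Sigma^*-P\|_2\le1/4$. So $\Sigma^*$ has the same leading eigenspace as $\Sigma$, with gap at least $1/2$. Theorem 2 of Yu et al. (2015) states that
$$\rho(\widetilde V_K,V_K^*)\le\frac{2\sqrt2\,\|\widetilde\Sigma-\Sigma^*\|_F}{\lambda_K(\Sigma^*)-\lambda_{K+1}(\Sigma^*)}.\tag{A.3}$$
Finally, $\mathbb E\|\widetilde\Sigma-\Sigma^*\|_F^2\le\mathbb E\|\widehat P-P\|_F^2/m\lesssim\eta/m$.

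(b) The projection $\widetilde V_K\widetilde V_K^\top$ commutes with $\widetilde\Sigma$, and $\|\widetilde\Sigma-I/2\|_2\le1/2$. Writing $[\cdot,\cdot]$ for the commutator, we get
$$\sqrt2\,\|\widetilde\Sigma_{21}\|_F=\big\|[\widetilde\Sigma-I/2,\ P-\widetilde V_K\widetilde V_K^\top]\big\|_F\le\rho(\widetilde V_K,V_K).$$
Since $\mathbb E\widehat P_{21}=0$, it follows that $R(m,n)\ge2\,\mathbb E\|\widehat P_{21}\|_F^2/m$.

With probability at least $a/2$, both $b^2\ge a\eta$ and $\|E\|_F^2\le2\eta/a$ hold. For small $\eta$, this event forces $\|W_1\|_F\le1/2$, so the singular values of $W_2$ are at least $1/2$. As $\widehat P_{21}=-W_2W_1^\top$, (A.2) gives $\|\widehat P_{21}\|_F\ge\|Q\|_F/8\gtrsim\sqrt{a\eta}$ on this event. ∎

**Lemma A.3.** *Let $\beta_{ij}=\beta(X_i,X_j)$ be a bounded symmetric kernel with values in a Euclidean space. Put $Y=\sum_{i<j}\beta_{ij}$ and $\bar\beta=\mathbb E\beta_{12}$. Then*
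$$\mathbb E|Y-\mathbb EY|^2=\binom n2\Big\{2(n-2)\,\mathbb E\big|\mathbb E[\beta_{12}|X_1]-\bar\beta\big|^2+\mathbb E|\beta_{12}-\bar\beta|^2\Big\}.\tag{A.4}$$
*If $\mathbb E[\beta_{12}|X_1]=0$, then*
$$\mathbb E|Y|^4\lesssim n^4(\mathbb E|\beta_{12}|^2)^2+n^3\,\mathbb E|\beta_{12}|^2|\beta_{13}|^2+n^2\,\mathbb E|\beta_{12}|^4.\tag{A.5}$$
*If $\beta$ takes values in $[0,1]$, then for $t>0$,*
$$\mathbb P\Big(\Big|Y\big/\tbinom n2-\bar\beta\Big|\ge t\Big)\le2\exp\Big(-\frac{\lfloor n/2\rfloor t^2}{2\bar\beta+2t/3}\Big).\tag{A.6}$$

*Proof.* These facts are classical. Expanding the square gives (A.4), and (A.6) is Bernstein's inequality for U-statistics (Hoeffding, 1963, Section 5). For (A.5), index the terms of the expansion by multigraphs with four edges. A term vanishes if some vertex has degree one. The remaining graphs are a quadruple edge, two adjacent double edges, a triangle with one doubled edge, two disjoint double edges and a four-cycle. Cauchy–Schwarz bounds each by the corresponding term of (A.5). ∎

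From now on in this section, the data follow $N(0,\Sigma_\Lambda)$. Write $X_i=(f_i,u_i)\in\mathbb R^2\times\mathbb R^{p-2}$, and let $\Gamma$ be the covariance of $u_i$, so that $\operatorname{Tr}\Gamma\le K$. Put
$$f_{ij}=f_i-f_j,\qquad u_{ij}=u_i-u_j,\qquad w_{ij}=|u_{ij}|/|X_i-X_j|.$$

**Lemma A.4.** *Let $q=1+|u_1|^2$. Uniformly in $p$,*
$$\tau\lesssim\frac L\Lambda,\qquad\mathbb E[w_{12}|X_1]\lesssim\frac q{\sqrt\Lambda},\qquad\mathbb E[w_{12}^2|X_1]\lesssim\frac{qL}\Lambda,\qquad\mathbb E[w_{12}^4|X_1]\lesssim\frac q\Lambda.$$

*Proof.* The first bound follows from $\phi(t)\le(1+2t\Lambda)^{-1}(1+2t)^{-1/2}$. The third follows from the first and Lemma A.1(b),(c), summed over $j\ge3$. Given $X_1$, the vector $f_{12}$ is independent of $u_{12}$ and has density at most $1/(2\pi\Lambda)$. Hence $\mathbb E[|f_{12}|^{-1}|X_1]\le2\Lambda^{-1/2}$, which gives the second bound. The identity $\int_{\mathbb R^2}|u|^4(|f|^2+|u|^2)^{-2}df=\pi|u|^2$ gives the fourth. ∎

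The rotation defining $\Sigma_{\Lambda,\theta}$ maps $u_i$ to $e^{\theta A}u_i$, for a skew-symmetric matrix $A$ with $\|A\|_2=1$. The score of one machine's sample at $\theta=0$ is
$$S=\sum_{i\le n}u_i^\top\Gamma^{-1}Au_i.$$
The Fisher information in its Kendall's tau matrix is $\mathcal I=\mathbb E\{\mathbb E[S\mid\widehat{\mathbf K}]^2\}$. By equivariance, it is the same at every $\theta$.

**Lemma A.5.** *There are $C,C_0,\Lambda_0$, depending only on $p$, such that $\mathcal I\le CML^2$ whenever $\Lambda\ge\Lambda_0$ and $C_0\sqrt{\Lambda L}\le n\le n_*$.*

We reproduce the effect of the rotation on $\widehat{\mathbf K}$ by moving only $O(M)$ points that belong to close pairs, together with a small shear. Representing a score by Gaussian integration by parts is a standard device (Gobet, 2001). For U-statistics governed by close pairs, see Jammalamadaka and Janson (1986).

*Proof.* Constants in this proof depend on $p$. We choose $C_0$ large first and then $\Lambda_0$, and $o(1)$ refers to $\Lambda\to\infty$. The hypotheses say that $M\ge C_0^2L$ and $n/\Lambda\le L^{-2}$. Call an event *likely* if its complement has probability $O(\Lambda^{-2})$.

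*Step 1: rescaling the statistic.* Let $T=\sum_{i<j}h(X_i-X_j)$, with blocks $T_{ff},T_{uf},T_{uu}$. Let $\mathcal H$ be the space of traceless, block-diagonal symmetric matrices, and let $\Pi$ be the orthogonal projection onto it. Since $\operatorname{Tr}T=\binom n2$, observing $\widehat{\mathbf K}$ is equivalent to observing
$$Z=(Z_1,Z_2)=\Big(\frac{\Pi T}{\sqrt M},\ \frac{T_{uf}}{\sqrt{nM}}\Big).$$
Rotating all the $u_i$ acts on $Z$ by a linear isometry. Its derivative at $\theta=0$ is
$$\mathcal AZ=\Big(\frac{\operatorname{diag}(0,[A,T_{uu}])}{\sqrt M},\ \frac{AT_{uf}}{\sqrt{nM}}\Big),$$
where $\mathcal A$ is linear with norm at most $2$.

We have $\|T_{uu}\|_F\le\sum w_{ij}^2$, $\|h_{uf}(X_i-X_j)\|_F\le w_{ij}$ and $\mathbb ET_{uf}=0$. By (A.4) and Lemma A.4,
$$\mathbb E\|T_{uu}\|_F^2\lesssim M^2L^2,\qquad\mathbb E\|T_{uf}\|_F^2\lesssim\frac{n^3+n^2L}\Lambda\lesssim nM.$$
Therefore
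$$\mathbb E|\mathcal AZ|^2\lesssim ML^2.\tag{A.7}$$

We also record the derivatives of $h$ at $y=(f,u)$ in the directions $(0,v)$ and $(0,v')$. Direct differentiation gives
$$\|\partial_vh\|_F\lesssim\frac{|v|}{|y|},\qquad\|\Pi\partial_vh\|_F\lesssim\frac{|u||v|}{|y|^2},\qquad\|\partial_v\partial_{v'}h\|_F\lesssim\frac{|v||v'|}{|y|^2},\tag{A.8}$$
$$\partial_vh_{uf}=\frac{vf^\top}{|y|^2}-\frac{2(u^\top v)uf^\top}{|y|^4}.\tag{A.9}$$

*Step 2: finitely many types of pair control $Z_1$.* For $H\in\mathcal H$, let $\psi_y(H)=\nabla_u(y^\top Hy/|y|^2)$. Suppose that $\psi_y(H)=0$ for every $y$ with $|f|=1$. Then $y^\top Hy/|y|^2$ does not depend on $u$. Comparing $u=0$ with $|u|\to\infty$ gives $f^\top H_{ff}f=e^\top H_{uu}e$ for all unit vectors $f$ and $e$. So $H$ is a multiple of the identity, and hence zero.

By finite dimensionality and continuity, there are $\epsilon\in(0,1/2)$ and points $(f^t,u^t)$, $t=1,\dots,s$, with $|f^t|=1$, such that
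$$\sum_{t\le s}|\psi_{y_t}(H)|^2\gtrsim\|H\|_F^2\qquad(H\in\mathcal H)\tag{A.10}$$
whenever the two components of each $y_t$ are within $\epsilon$ of $f^t$ and $u^t$.

*Step 3: isolated close pairs.* Pack order $\Lambda/L^2$ disjoint squares of side $3L$ into $[0,\sqrt\Lambda]^2$, and divide them equally among the types $1,\dots,s$. Call a square of type $t$ *good* if it contains exactly two of the $f_i$, both lie in its central square of side $L$, and they can be labelled $i,i'$ so that $|f_{ii'}-f^t|\le\epsilon$.

Suppose first that the sample size is Poisson with mean $n$. The squares are then independent, and the intensity on them is of order $n/\Lambda\le L^{-2}$. Each square is good with probability at least $cL^2(n/\Lambda)^2$, so each type has expected number of good squares at least of order $M$. Apply Chernoff's bound, and condition on the sample size being $n$, an event of probability at least $1/(e\sqrt n)$. For the actual sample, every type then has at least $c_1M$ good squares, except with probability $O(\sqrt n\,e^{-cM})$. This event is likely when $C_0$ is large.

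Select $\lceil c_1M\rceil$ good squares of each type by a fixed rule depending only on $\mathbf f=(f_i)$. Let $\mathcal P$ be the set of their first indices $i$, so that $|\mathcal P|\asymp M$.

Given $f_i$, the number of other points within distance $2^kL$ of it is binomial with mean at most $4^k$. By Chernoff's bound and a union bound, it is likely that this number is $O(4^k+L)$ for all $i$ and all $k\ge0$ with $2^kL\le2\sqrt\Lambda$. For $i\in\mathcal P$, every point other than $f_i,f_{i'}$ is at distance at least $L$ from $f_i$. Sum over the $O(L)$ dyadic shells, and note that points beyond distance $\sqrt\Lambda$ contribute at most $n/\Lambda$. This gives the first of the bounds
$$\sum_{j\ne i,i'}|f_{ij}|^{-2}\lesssim\frac1L,\qquad\sum_{j\ne i}|f_{ij}|^{-2}\lesssim1,\qquad\sum_{j\ne i}|f_{ij}|^{-1}\lesssim\sqrt{\frac nL}\qquad(i\in\mathcal P).\tag{A.11}$$
The other two follow from $|f_{ii'}|\ge1/2$ and Cauchy–Schwarz.

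Let $\mathcal G$ be the event that the selection is possible, that (A.11) holds, and that $\sum_i|f_i|^2\le4n\Lambda$. It is likely and depends only on $\mathbf f$.

*Step 4: the Jacobian.* Fix $\mathbf f\in\mathcal G$ and regard $Z$ as a function of $\mathbf u=(u_i)$. For vectors $v=(v_i)_{i\in\mathcal P}$ in $\mathbb R^{p-2}$ and a matrix $B\in\mathbb R^{(p-2)\times2}$, define a displacement of $\mathbf u$ by
$$\iota(v,B)_i=v_i\mathbf 1\{i\in\mathcal P\}+\frac{Bf_i}{\sqrt{n\Lambda}}.$$
The linear map $\iota$ has norm at most $3$. Let $\partial$ denote differentiation with respect to $(v,B)$ along $\iota$. Put $J=\partial Z$, with blocks $J_{1v},J_{1B},J_{2v},J_{2B}$, and let $\sigma(J)=\min_{|z|=1}|J^\top z|$.

For every $\mathbf u$,
$$\|J\|_2\lesssim\sqrt n,\qquad\|\partial J\|_F\lesssim1.\tag{A.12}$$
Indeed, by (A.8) and (A.11), the derivative of $T$ has norm $O(\sqrt{Mn/L})$ in $v$ and $O(n^2/\sqrt{n\Lambda})=O(\sqrt{Mn})$ in $B$. For each $i\in\mathcal P$, the second derivatives of $T$ that involve $v_i$ have norms summing to at most a constant times
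$$\sum_{j\ne i}|f_{ij}|^{-2}+(n\Lambda)^{-1/2}\sum_{j\ne i}|f_{ij}|^{-1}\lesssim1.$$
The second derivatives in $B$ alone are $O(n/\Lambda)$. Thus $\|\partial^2T\|_F^2\lesssim M$. Both blocks of $Z$ are divided by at least $\sqrt M$, which proves (A.12).

Let $\bar w$ be the average of the $w_{ij}$. The intersection of $\mathcal G$ with the following events is likely:

- $\max_i|u_i|\lesssim\sqrt L$, by Gaussian tails.
- For each type $t$, at least $c_2M$ selected pairs satisfy $|u_{ii'}-u^t|\le\epsilon$. This follows from Chernoff's bound, since the selected pairs are disjoint.
- $\bar w\lesssim\Lambda^{-1/2}+L/n$, by (A.6) and Lemma A.4. In particular $\sqrt n\,\bar w=o(1)$.
- $T_{ff}\succeq\frac14\binom n2I_2$. This follows from (A.6) applied entrywise, after shifting the off-diagonal entry by $1/2$, since $k_1=k_2=\frac12-o(1)$.

On this intersection we estimate the four blocks of $J$. First,
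$$J_{1v}^\top H=M^{-1/2}\Big(\sum_{j\ne i}\psi_{X_i-X_j}(H)\Big)_{i\in\mathcal P}.$$
For each $i$, the terms with $j\ne i'$ sum to $O(L^{-1/2}\|H\|_F)$, by (A.8) and (A.11). For the terms with $j=i'$, group the pairs from the second event into $s$-tuples with one pair of each type. Then (A.10) and (A.8) give $\sum_{i\in\mathcal P}|\psi_{X_i-X_{i'}}(H)|^2\asymp M\|H\|_F^2$. Hence $|J_{1v}^\top H|\asymp\|H\|_F$.

Next, (A.9) gives
$$J_{2B}B=n^{-2}BT_{ff}+O(\bar w\|B\|_F),$$
so all singular values of the square block $J_{2B}$ are of order one. Finally, (A.8) and (A.11) give $\|J_{1B}\|_2\lesssim\sqrt n\,\bar w=o(1)$ and $\|J_{2v}\|_2\lesssim L^{-1/2}=o(1)$. So there is a constant $c_*>0$ for which
$$\mathcal G\cap\{\sigma(J)\ge2c_*,\ \|J\|_2\le1/c_*\}\quad\text{is likely.}\tag{A.13}$$

*Step 5: integration by parts.* On $\mathcal G$, define
$$\chi=\min\{1,(\sigma(J)/c_*-1)_+\},\qquad\Xi=\chi\,J^+\mathcal AZ,\qquad J^+=J^\top(JJ^\top)^{-1}.$$
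Put $\chi=0$ off $\mathcal G$, and $\Xi=0$ wherever $\chi=0$. On $\mathcal G$ we have $J\Xi=\chi\mathcal AZ$.

The number of rows of $J$ depends only on $p$, and the differential of $J^+$ has norm at most $2/\sigma(J)^2$. Hence $J\mapsto\chi J^+$ is bounded and Lipschitz in the Frobenius norm, with constants depending only on $p$. By (A.12),
$$|\Xi|\lesssim|\mathcal AZ|,\qquad\|\partial\Xi\|_F\lesssim|\mathcal AZ|+\|J\|_2.$$
By (A.12) and (A.13), $\mathbb E[\|J\|_2^2\mathbf 1_{\mathcal G}]\lesssim1+n\Lambda^{-2}\lesssim1$. With (A.7), this yields
$$\mathbb E|\Xi|^2+\mathbb E\|\partial\Xi\|_F^2\lesssim ML^2.\tag{A.14}$$

We use the following Gaussian identities (Nualart, 2006, Section 1.3). Let $\mathbf u\sim N(0,\bar\Gamma)$, let $W$ be a bounded Lipschitz vector field, and put $\mathcal DW=\mathbf u^\top\bar\Gamma^{-1}W-\operatorname{div}W$. Then, for bounded smooth $F$ with bounded gradient,
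$$\mathbb E[\nabla F\cdot W]=\mathbb E[F\,\mathcal DW],\qquad\mathbb E(\mathcal DW)^2=\mathbb E[W^\top\bar\Gamma^{-1}W]+\mathbb E\operatorname{Tr}\{(\nabla W)^2\}.$$
Apply them conditionally on $\mathbf f$, with $\bar\Gamma=I_n\otimes\Gamma$ and $W=\iota\Xi$, taking $W=0$ off $\mathcal G$. This field is bounded and Lipschitz, because $Z$ has bounded derivatives in $\mathbf u$ when the $f_i$ are distinct. By cyclicity of the trace, $\operatorname{Tr}\{(\nabla W)^2\}=\operatorname{Tr}\{(\partial\Xi)^2\}\le\|\partial\Xi\|_F^2$. So (A.14) gives $\mathbb E(\mathcal DW)^2\lesssim ML^2$.

A common rotation $O$ of the $u_i$ carries $\iota(v,B)$ to $\iota(Ov,OB)$ and acts isometrically on $Z$. It therefore preserves the singular values of $J$, and hence $\chi$. For smooth, compactly supported $\varphi$, differentiating $\mathbb E_\theta[\chi\varphi(Z)]$ at $\theta=0$ now gives
$$\mathbb E[\chi\varphi(Z)S]=\mathbb E[\chi\nabla\varphi(Z)\cdot\mathcal AZ]=\mathbb E[\nabla_{\mathbf u}\{\varphi(Z)\}\cdot W]=\mathbb E[\varphi(Z)\,\mathcal DW].$$
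Thus $\mathbb E[S\mid Z]=\mathbb E[\mathcal DW+(1-\chi)S\mid Z]$. Since $\mathbb ES^4\lesssim n^2$, (A.13) gives
$$\mathcal I\le2\,\mathbb E(\mathcal DW)^2+2\{\mathbb ES^4\cdot\mathbb P(\chi<1)\}^{1/2}\lesssim ML^2+n/\Lambda\lesssim ML^2.\qquad∎$$

## B Proof of the Main Theorems

### Proof of Theorem 4.1

By (A.4), $\mathbb E\|E\|_F^2\le4\zeta/n+4\omega/n^2$. Part (a) then follows from Lemma A.2(a). Lemma A.1(a) gives $\omega\le k_K^{-2}\le9\kappa^2r^2$.

Now impose Assumption 4.1, and rescale so that $\lambda_K=1$. For $j\le3$ and $t\le1/\lambda_j$, we have $\prod_{i\ge j}(1+2t\lambda_i)^{-1/2}\ge e^{-K-\nu}$. Restrict the integrals for $k_1$, $k_2$ and $\tau$ to $t\le1/\lambda_1$, $t\le1/\lambda_2$ and $t\le1/\lambda_3$, respectively. With $x=\lambda_2/\lambda_3\in[1,\Lambda]$, this gives
$$k_1\gtrsim1,\qquad k_2\gtrsim\Lambda^{-1/2},\qquad\tau\gtrsim\int_0^{1/\lambda_3}\frac{dt}{\sqrt{(1+2t\lambda_1)(1+2t\lambda_2)}}\ge\frac{1+\log x}{3\sqrt{\lambda_1\lambda_2}}.$$

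Let $y_j=\sqrt{\lambda_j}\,g_j$ with independent standard normal $g_j$. Then $\omega=\mathbb E(y^\top D^{-1}y/|y|^2)^2$. Put $G=\sum_{j\ge4}\min(1,\lambda_j)g_j^2$, whose moments are bounded by ii). Lemma A.1(b) gives
$$y^\top D^{-1}y\le\frac{y_1^2}{k_1}+\frac{y_2^2}{k_2}+\frac3\tau(g_3^2+G).$$
For $j\le2$, we have $\mathbb E[y_j^4/|y|^4]/k_j^2\le1/k_j\lesssim\sqrt\Lambda$.

For the last term, use $|y|^2\ge y_1^2+y_2^2+\lambda_3g_3^2+G$. Integrate first over $(y_1,y_2)$ and then over $g_3$, bounding the densities by their maxima:
$$\mathbb E\frac{(g_3^2+G)^2}{|y|^4}\lesssim\frac1{\sqrt{\lambda_1\lambda_2}}\,\mathbb E\frac{g_3^4+G^2}{\lambda_3g_3^2+G}\lesssim\frac1{\sqrt{\lambda_1\lambda_2}}\Big(\frac1{\lambda_3}+\frac{\mathbb EG^{3/2}}{\sqrt{\lambda_3}}\Big)\lesssim\frac1{\sqrt{\lambda_1\lambda_2\lambda_3}}.$$
Combining these bounds,
$$\omega\lesssim\sqrt\Lambda+\frac{\sqrt{\lambda_1x}}{(1+\log x)^2}\lesssim\frac\Lambda{\log^2\Lambda}.$$

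For Gaussian data, bound the Frobenius norm of a positive semidefinite matrix by its trace. Lemma A.1(c), Minkowski's inequality and Lemma A.1(b) give
$$\zeta\le\mathbb E\Big\{\sum_j\frac{k_j}{D_{jj}}(1+g_j^2)\Big\}^2\le6(K+3\nu)^2.\qquad∎$$

### Proof of Theorem 4.2 and Corollary 4.1

Constants here depend on $p$. Let $\bar{\mathcal I}=\max(1,\mathcal I)$, and let $\varphi\in[0,1]$ be a function of the $m$ local matrices. The conditional scores of the machines are independent and centred, so
$$\Big|\frac d{d\theta}\mathbb E_\theta\varphi\Big|=\Big|\mathbb E_\theta\Big[\big(\varphi-\tfrac12\big)\sum_l\mathbb E_\theta[S_\theta^{(l)}\mid\widehat{\mathbf K}^{(l)}]\Big]\Big|\le\tfrac12\sqrt{m\bar{\mathcal I}},$$
where $S_\theta^{(l)}$ is the score of machine $l$ at $\theta$. The laws of the matrices at $0$ and at $\theta_1=(m\bar{\mathcal I})^{-1/2}$ are therefore within total variation distance $1/2$. The two target spaces are at distance $\sqrt2\sin\theta_1$. Under one of the two laws, any Kendall rule errs by at least half this distance with probability at least $1/4$. Hence
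$$\sup_\theta\mathbb E_\theta\,\rho^2(\breve V,V_K)\gtrsim\frac1{m\bar{\mathcal I}}.$$

We always have $\mathcal I\le\mathbb ES^2\lesssim n$. This proves (a) for $n\ge n_*$, and (b) for bounded $n$. For the other $n$ in (a), Lemma A.5 gives $\bar{\mathcal I}\lesssim n^2/n_*$, as required.

For large $n$ in (b), define $\Lambda'$ by $n=C_0\sqrt{\Lambda'\log\Lambda'}$. Then $\Lambda_0\le\Lambda'\le\Lambda$ and $n\le\Lambda'/\log^2\Lambda'$. Lemma A.5, applied with $\Lambda'$, gives $\bar{\mathcal I}\lesssim\log^3\Lambda'\lesssim\log^3n$.

In the range of Corollary 4.1, $\zeta/n+\omega/n^2\lesssim1/n+L^{-3}$, which is small. So Theorem 4.1 matches Theorem 4.2(a). In that range, the rate is $O(1/N)$ exactly when $n\gtrsim n_*$. Below it, Theorem 4.2(b) shows that $N$ times the worst-case risk is at least of order $n/\log^3n$, which diverges. ∎

### Proof of Theorem 4.3

By (A.4) and Theorem 4.1(b), we may take $\eta=Cn_*/n^2=C/(ML^2)$ in Lemma A.2. This is small because $M\ge1$, and Lemma A.2(a) gives the upper bound.

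For the lower bound, let $y_{>K}=(y_j)_{j>K}$. Put $\beta_{ij}=y_Ky_{>K}/|y|^2$, evaluated at $y=X_i-X_j$, and $Y=\sum_{i<j}\beta_{ij}$. Then $\mathbb E\beta_{12}=0$ and $|\beta_{ij}|\le w_{ij}^2$. Since $k_K\le\tau\lesssim L/\Lambda$,
$$b=\frac{|Y|}{\binom n2k_K}\gtrsim\frac{|Y|}{ML}.$$
By Lemma A.2(b), it suffices to show that $|Y|^2\gtrsim M$ with probability bounded below.

The event $|f_{12}|\le1$ has probability of order $1/\Lambda$ and is independent of $u_{12}$. Also $|y_{>K}|^2$ has the law of $\chi^2_{p-K}/(p-K)$. So, with probability bounded below uniformly in $p$, all of $|y_3|,\dots,|y_K|,|y_{>K}|$ lie in $[1/2,2]$. Thus $\mathbb E|\beta_{12}|^2\gtrsim1/\Lambda$, and (A.4) gives $\mathbb E|Y|^2\gtrsim M$.

Write $a_i=\mathbb E[\beta_{ij}|X_i]$ and $d_{ij}=\beta_{ij}-a_i-a_j$, so that $Y=(n-1)\sum_ia_i+\sum_{i<j}d_{ij}$. Lemma A.4 gives $|a_1|\lesssim qL/\Lambda$ and $\mathbb E[|d_{12}|^2|X_1]\lesssim q/\Lambda$. Moreover $|d_{12}|\le3$, and the moments of $q$ are bounded uniformly in $p$. Using $n\le n_*$ for the first sum and (A.5) for the second,
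$$\mathbb E\Big|(n-1)\sum_ia_i\Big|^4\lesssim\frac{n^6L^4}{\Lambda^4}\le M^2,\qquad\mathbb E\Big|\sum_{i<j}d_{ij}\Big|^4\lesssim\frac{n^4+n^3}{\Lambda^2}+\frac{n^2}\Lambda\lesssim M^2.$$
The Paley–Zygmund inequality, applied to $|Y|^2$, completes the proof. ∎

### Proof of Proposition 5.1 and Corollary 5.1

When $n=K+1$, the local eigenspace is the span of the $K$ differences $X_i-X_1$. These are almost surely linearly independent. After multiplication by $\Sigma^{-1/2}$, their span has a rotation-invariant law. So $\widehat P$ has the law of the projection onto the column space of the matrix with rows $\sqrt{\lambda_j}\,g_j^\top$, where the $g_j$ are independent $N(0,I_K)$ vectors. The matrix $\Sigma^*$ is therefore diagonal, with entries
$$\pi_j=\mathbb E\frac{\lambda_jt_j}{1+\lambda_jt_j},\qquad t_j=g_j^\top\Big(\sum_{i\ne j}\lambda_ig_ig_i^\top\Big)^{-1}g_j.$$
Each $\pi_j$ increases in $\lambda_j$ and decreases in the other eigenvalues, and $\pi_i=\pi_j$ when $\lambda_i=\lambda_j$. Hence the $\pi_j$ are ordered like the $\lambda_j$. Comparing with the spectrum in which $\lambda_K$ is lowered to $\lambda_{K+1}$ gives
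$$\pi_K-\pi_{K+1}\ge\frac\delta{1+\delta}\,\mathbb E\Big[\frac{\lambda_Kt_K}{1+\lambda_Kt_K}\cdot\frac1{1+\lambda_{K+1}t_K}\Big].$$

Let $e$ be a unit vector orthogonal to $g_1,\dots,g_{K-1}$. Then
$$\lambda_Kt_K\ge\frac{\lambda_K(e^\top g_K)^2}{\sum_{j>K}\lambda_j(e^\top g_j)^2},\qquad\lambda_{K+1}t_K\le g_K^\top\Big(\sum_{i\le K+1,\ i\ne K}g_ig_i^\top\Big)^{-1}g_K.$$
By ii) and Markov's inequality, the first bound exceeds a positive constant with probability at least $3/4$. The second is finite and has a law depending only on $K$, so it is below a constant with probability at least $3/4$. Thus $\pi_K-\pi_{K+1}\gtrsim1$. Since $\mathbb E\|\widetilde\Sigma-\Sigma^*\|_F^2\le K/m$, (A.3) proves the proposition.

For Corollary 5.1(a), Theorem 4.3 gives $R(m,n)\asymp n_*/(Nn)$, and Theorem 4.1 gives $R(1,N)\lesssim(1+n_*/N)/N$. The ratio is at least of order $\min(m,n_*/n)$, and $n_*/n\asymp n/\log^2n$. For (b), apply Theorem 4.3 to one machine holding all $N$ observations, and apply Proposition 5.1 to the split sample. ∎

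### Proof of Proposition 6.1

Write $X_i=\Sigma^{1/2}(\cos\vartheta_i,\sin\vartheta_i)^\top$. Then $X_1-X_2$ is parallel to $\Sigma^{1/2}(-\sin\bar\vartheta,\cos\bar\vartheta)^\top$, where $\bar\vartheta=(\vartheta_1+\vartheta_2)/2$. Given $\vartheta_1$, the angle $\bar\vartheta$ is uniform modulo $\pi$. Hence $\zeta=0$, and Lemma A.2(a) applies with $\eta=C/n^2$.

The kernel $h(X_i-X_j)_{12}$ is bounded, is nonzero almost surely, and has conditional mean zero. By (A.4) and (A.5), its sum $Y$ over pairs satisfies $\mathbb EY^2\asymp n^2$ and $\mathbb EY^4\lesssim n^4$. By the Paley–Zygmund inequality, $b\gtrsim1/n$ with probability bounded below. Lemma A.2(b) gives the matching lower bound. ∎
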